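# Sharp Thresholds for Observing Typical States of Unbiased Kauffman Networks with Logarithmic In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring every node of a large network is rarely possible, so one looks for a small set of nodes whose time series determines the initial state. In random conjunctive Boolean networks such a set must contain most of the nodes.

We study this problem for Kauffman's model: $n$ nodes, each with $K$ random inputs and a uniformly random truth table. Let $K=(c+o(1))\ln n$ with $c>0$ fixed. Identifying every initial state requires $n-o(n)$ sensors. If a fixed fraction $\delta\in(0,1)$ of the initial states may be left unidentified, there are two phase transitions. The minimal number of sensors is $n-o(n)$ for $c<1/\ln 2$. It is $n^{\beta(c)+o(1)}$ for $1/\ln 2<c<2$, with an explicit exponent that decreases from $1$ to $\ln 2$. For $c>2$ it is bounded in probability, and the record of a single node allows the whole initial state to be recovered with probability at least $1/2-o(1)$.

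For $c>1/\ln 2$ the results follow from a graph-theoretic formula for the fraction of identifiable states, which also gives a linear-time algorithm for placing the sensors. We do not claim that the state can be reconstructed in polynomial time.

## I. Introduction

A Boolean network (BN) with $n$ state-variables is a system

$$X_j(t+1)=f_j\big(X(t)|_j\big),\qquad j\in[1,n]. \tag{1}$$

Here $X(t)\in\{0,1\}^n$, the set $N_j$ consists of the in-neighbors of node $j$, and the *pattern* $x|_j$ is the restriction of $x$ to $N_j$. We abbreviate (1) to $X(t+1)=F(X(t))$. Sensors are placed on a set $S$ of nodes, and the output at time $t$ is the restriction of $X(t)$ to $S$.

A state is *identifiable on* $[0,T]$ if no other initial state gives the same outputs on $[0,T]$. Let $\varphi_T(S)$ be the fraction of states with this property, and let $\varphi(S):=\sup_T\varphi_T(S)$. The BN is *observable* when $\varphi(S)=1$.

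**Problem 1.** Given a BN and $\delta\in[0,1)$, find a smallest set $S$ with $\varphi(S)\ge 1-\delta$.

We denote the size of such a set by $m^*(\delta)$. The case $\delta=0$ is the minimal observability problem.

**Example 1.** Let $X_j(t+1)=X_1(t)X_j(t)$ for all $j$, and let $S=[2,n]$. The value $X_1(0)$ can be read from the outputs unless all the measured nodes start at zero. This BN is not observable, although $\varphi_1(S)=1-2^{1-n}$. □

Testing observability is NP-hard [3]. Weiss and Margaliot [1] solved the case $\delta=0$ in polynomial time for conjunctive BNs, and later showed that their graph condition remains sufficient for general BNs [2]. For large conjunctive BNs on directed Erdős–Rényi graphs, they proved that at least about $63\%$ of the nodes must be measured on average, and found about $69\%$ in simulations at the best edge probability $1/n$. They asked whether this density is also special for more general BNs, and how far their analysis extends beyond conjunctive functions. Sun, Ching and Akutsu [4] proved linear lower bounds for AND-OR and nested canalyzing BNs of fixed in-degree, and constructed particular BNs that need few sensors.

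These results leave open whether a *typical* sparse nonlinear network can ever be observed through a small part of it. We address this question for the standard random model, due to Kauffman [5]. The sets $N_j$ are independent uniform $K$-subsets of $[1,n]$, and all truth-table entries are independent fair bits. The network is drawn once and is known to the observer.

This paper makes three contributions.

1. For $(1+\varepsilon)\log_2 n\le K=O(\log n)$, and sensor sets of growing size chosen from the graph, we show that $\varphi(S)=\exp\big(-\sum_{i\notin S}2^{-d_i}\big)+o(1)$ with high probability, where $d_i$ is the out-degree of node $i$.
2. In the same range of $K$ and for fixed $\delta>0$, we give a linear-time algorithm for Problem 1. With high probability it is optimal up to an arbitrarily small change in $\delta$ and an arbitrarily slowly growing number of additional sensors.
3. For fixed $\delta>0$ and $K$ of order $\log n$, we show that $m^*(\delta)$ becomes sublinear at $K\sim\log_2 n$, and drops from about $n^{\ln 2}$ to a bounded number at $K\sim 2\ln n$.

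The idea of reconstructing almost every state, rather than every state, from a scalar time series appears in the probabilistic Takens theorem of Barański, Gutman and Śpiewak [9]. That theorem assumes injective dynamics and a generic real-valued output. Neither assumption holds here.

The closest probabilistic work that we know concerns a single time step. Coppersmith [7] studied predecessors in Kauffman networks with $K$ of order $\ln n$. Cook et al. [8] bounded the expected number of preimages under Goldreich's function. With a bounded number of sensors, however, one must follow the system for at least order $n$ steps and rule out all $2^n-1$ competing initial states. The same truth tables are used at every step. The annealed approximation of Derrida and Pomeau [6] ignores this dependence, and controlling it is the main task in our proof.

Section II collects notation and properties of the random graph. Section III proves the formula and gives the algorithm. Section IV derives the phase transitions, and Section V discusses open questions. Two technical lemmas are proved in the Appendix.

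## II. Preliminaries

We write $\log$ for $\log_2$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Inequalities are meant for large $n$, and integer parts are omitted.

The *dependency graph* $G$ has an arc $i\to j$ when $i\in N_j$. For a set of nodes $D$, let $N(D)$ and $\Gamma(D)$ be its sets of in-neighbors and out-neighbors. Let $\Gamma_1(D)$ be the set of nodes with exactly one in-neighbor in $D$, and let $d_i:=|\Gamma(i)|$. The state $x\oplus D$ is obtained from $x$ by flipping the coordinates in $D$. Distances are Hamming distances.

In Sections II and III and in the Appendix we fix $\varepsilon,\theta\in(0,1)$ and $C>0$, and assume that

$$(1+\varepsilon)\log n\le K\le C\log n. \tag{2}$$

Fix $\eta\in(0,1/2000]$ so small that $Q:=2^{\eta K}$ satisfies

$$n2^{-K}\le Q^{-100},\qquad Q^{100}\le n^{\theta}. \tag{3}$$

Since $Q\ge n^\eta$, it exceeds every fixed power of $K$. Put

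$$\sigma:=\frac{n}{K^{1.1}},\quad \nu:=\frac{n}{K^{0.5}},\quad \rho:=\frac{n}{K^{0.2}},\quad T:=nQ^2,\quad t_0:=Q^7,\quad \ell_t:=Q^5+\frac{t}{Q^2}.$$

Note that $T\le n^{1+\theta}$. Two states are *close* if their distance is at most $\rho$, and *far* otherwise.

**Lemma 1.** W.h.p. $G$ has the following properties.

- **(G1)** $K/20\le d_i\le 6K$ for all $i$. In particular, $2^{-d_i}\le Q^{-100}$.
- **(G2)** If $|A|\le n/\ln K$ and $B$ is any set, then the numbers of arcs from $A$ to $B$ and from $B$ to $A$ are each at most $(1+\eta)|A|+\eta K|B|$.
- **(G3)** If $|A|\le\sigma$, then $|N(A)|\ge(1-2\eta)K|A|$ and $|\Gamma_1(A)|\ge\sum_{i\in A}d_i-3\eta K|A|\ge K|A|/25$.
- **(G4)** If $|B|\le\nu$, then at most $2|B|/(\eta K)$ nodes have at least $2\eta K$ in-neighbors in $B$.
- **(G5)** If $|D|\ge\rho$, then at most $n/K^{0.7}$ nodes have fewer than two in-neighbors in $D$.
- **(G6)** Every node reaches every other node by a path of length at most $\Delta=o(\log n)$.

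## III. Main Results

We start with an obstruction to identifiability. It adapts the one-bit perturbation used in [1, Fact 1]. Let

$$E_i:=\{x:F(x\oplus\{i\})=F(x)\}.$$

**Fact 1.** If $i\notin S$, then no state in $E_i$ is identifiable.

*Proof of Fact 1.* The states $x$ and $x\oplus\{i\}$ agree on $S$, and their trajectories coincide from time $1$ on. ∎

Given $G$, a fixed state belongs to $E_i$ with probability $2^{-d_i}$. This motivates the following definition.

**Definition 1.** The *deficiency* of a sensor set $S$ is $\lambda(S):=\sum_{i\notin S}2^{-d_i}$.

### A. A Formula for the Fraction of Identifiable States

Our main result says that, once there are more than a few sensors, Fact 1 is essentially the only obstruction. Let $\psi_T(S)$ be the number of distinct output sequences on $[0,T]$, divided by $2^n$. This is the success probability of the best observer when the initial state is uniform.

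**Theorem 1.** Assume (2), and let $T\le n^{1+\theta}$ be as above. The following hold w.h.p., with error terms that are uniform in $S$.

(a) Every set $S$ satisfies $\varphi(S)\le e^{-\lambda(S)}+o(1)$.

(b) The graph $G$ is such that every set $S$ of size $m\ge1$ satisfies

$$\mathbb E[\varphi_T(S)\mid G]\ge e^{-\lambda(S)}-\frac1{2^m-1}-o(1),$$

$$\mathbb E[\psi_T(S)\mid G]\ge(1-2^{-m})\,e^{-\lambda(S)}-o(1).$$

**Corollary 1.** Assume (2). If $S$ is chosen as a function of $G$ and $|S|\to\infty$, then both $\varphi_T(S)-e^{-\lambda(S)}$ and $\varphi(S)-e^{-\lambda(S)}$ tend to zero in probability.

Indeed, these differences are bounded, are at most $o(1)$ w.h.p. by (a), and have mean at least $-o(1)$ by (b).

*Proof of Thm. 1(a).* Form the bipartite graph that joins the variable $i$ to the function $f_j$ when $i\in N_j$. Call $i$ *tree-like* if the ball of radius $6$ around it contains no cycle. Counting connected subgraphs of bounded size with as many edges as vertices shows that the expected number of other nodes is $O(K^{13})$. By (G1), w.h.p. their total contribution to any $\lambda(S)$ is $o(1)$.

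For an arc $i\to j$, let $q_{ij}$ be the fraction of patterns at which flipping $i$ does not change $f_j$. It is an average of $2^{K-1}$ independent fair bits, so Hoeffding's inequality gives

$$\mathbb P\big(|q_{ij}-\tfrac12|>2^{-K/3}\big)\le 2\exp(-2^{K/3}). \tag{4}$$

W.h.p. no arc has such a deviation. Fix a network with these properties, and let $x$ be uniform.

The event $x\in E_i$ depends only on the coordinates in $V_i:=N(\Gamma(i))\setminus\{i\}$. If $i$ is tree-like, then the sets $N_j\setminus\{i\}$, $j\in\Gamma(i)$, are disjoint, so

$$\pi_i:=\mathbb P(x\in E_i)=\prod_{j\in\Gamma(i)}q_{ij}. \tag{5}$$

Hence $\pi_i=(1+o(1))2^{-d_i}=O(n^{-1/20})$.

Each $V_i$ meets $O(K^4)$ of the sets $V_{i'}$. Suppose that $i\ne i'$ are tree-like and that $V_i$ meets $V_{i'}$. Then for all but one $j\in\Gamma(i')$, the set $N_j\setminus\{i'\}$ is disjoint from $V_i$. Thus $\mathbb P(x\in E_i\cap E_{i'})\le3\pi_i\pi_{i'}$.

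We use the Chen–Stein bound [10, Thm. 1]. Suppose that each event $E_i$ in a finite family is independent of the collection of events outside a neighborhood $J_i\ni i$. Then the probability that none occurs differs from $\exp(-\sum_i\pi_i)$ by at most

$$\sum_i\sum_{i'\in J_i}\pi_i\pi_{i'}+\sum_i\sum_{i'\in J_i\setminus\{i\}}\mathbb P(E_i\cap E_{i'}).$$

Apply this to the tree-like nodes outside $S$. If their total weight $\sum\pi_i$ exceeds $\ln n+1$, keep only a subset with weight in $[\ln n,\ln n+1]$. The error is $O(K^5n^{-1/20})$, and Fact 1 completes the proof. ∎

Part (b) requires several auxiliary results. Fix a graph as in Lemma 1 and a nonempty set $S$, and write $\lambda:=\lambda(S)$ and $U:=[1,n]\setminus S$. We may assume that $\lambda\le\Lambda$ for an arbitrary constant $\Lambda$. For larger $\lambda$ the inequalities hold trivially with error $e^{-\Lambda}$, and we may then let $\Lambda\to\infty$ slowly.

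#### Revealing the truth tables

A *query* at a state $w$ reveals, for every $j$, the entries of $f_j$ at all patterns within distance one of $w|_j$. We say that $w$ *covers node $j$ for $z$* if $w|_j$ and $z|_j$ are within distance one.

An *exploration* is a sequence $w_1,w_2,\dots$ of at most $3T$ states, with $w_1$ uniform and $w_{u+1}=F(w_u)$. We allow one restart: at one index fixed in advance, $w_{u+1}$ may instead be an independent uniform state. Let $\mathcal F_u$ be the information in $w_1,\dots,w_u$ and in the queries at $w_1,\dots,w_{u-1}$.

A node is *stale* for $w_u$ if an earlier state of the exploration covers it for $w_u$. Let $B_u$ be the set of these nodes, and let $b_u:=|B_u|$. Given $\mathcal F_u$, the coordinates of $w_{u+1}$ outside $B_u$ are independent fair bits. Hence

$$\mathbb P(w_{u+1}=y\mid\mathcal F_u)\le2^{b_u-n}\quad\text{for every } y. \tag{6}$$

Summing over Hamming balls, we find that when $b_u\le\nu$,

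$$\begin{aligned}
\mathbb P(w_{u+1}\text{ is close to an earlier state}\mid\mathcal F_u)&\le2^{-n+o(n)},\\
\mathbb P(w_{u+1}\text{ is within }n/3\text{ of an earlier state}\mid\mathcal F_u)&\le2^{-n/20}.
\end{aligned}\tag{7}$$

A family of states is *separated* if its pairwise distances are at least $n/3$. It is *thin* if, for every state $z$, the members that are far from $z$ together cover at most $\nu$ nodes for $z$.

**Lemma 2.** Every exploration satisfies the following.

(a) With probability at least $1-2^{-3n}$, every initial segment $w_1,\dots,w_u$ of pairwise far states is thin, and hence has $b_1,\dots,b_u\le\nu$.

(b) $\mathbb E[4^{b_u};\,b_1,\dots,b_u\le\nu]\le4\exp(8uQ^{-90})$.

(c) $\mathbb P(b_1+\dots+b_u>0)\le u^2Q^{-90}$.

(d) W.h.p., for all $u\ge t_0$, no node belongs to more than $u/Q$ of the sets $B_1,\dots,B_u$.

The failure probability in (a) is small enough to be summed over all initial states.

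**Lemma 3.** Condition on the values of $w_a$ and $F(w_a)$ for all $a\le u$, and suppose that $w_1,\dots,w_u$ is separated and thin. Let $g\ge n/K^{0.15}$. With conditional probability at least $1-2^{-g/2}$, no state $w_a\oplus D$ with $|D|\le\rho$ and $|\Gamma(D)|\ge g$ is mapped to within distance $2\rho$ of any of $w_1,\dots,w_u$.

*Proof of Lemma 3.* The conditioning fixes only the entries $f_j(w_a|_j)$. The state $z=w_a\oplus D$ is far from the other members of the family, and its pattern differs from that of $w_a$ at every node of $\Gamma(D)$. By thinness, at least $g-\nu$ coordinates of $F(z)$ are independent fair bits. There are $2^{O(\rho\log K)}$ choices for $a$, $D$ and the image, and $\rho\log K+\nu=o(g)$. ∎

#### The true trajectory and its perturbations

From now on $x(0)$ is uniform and $x(t+1)=F(x(t))$.

**Lemma 4.** W.h.p. the following hold.

- **(X1)** The family $x(0),\dots,x(T+1)$ is separated and thin.
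- **(X2)** For all $t\le T$, the state $x(t)$ has at most $\ell_t$ stale nodes.
- **(X3)** For all $t\in[t_0,T]$, no node is stale for more than $t/Q$ of the states $x(0),\dots,x(t-1)$.
- **(X4)** For every $j$, the patterns $x(t)|_j$, $t\le2t_0$, have pairwise distances at least three.

Moreover, (X4) fails with probability at most $Q^{-80}$.

*Proof of Lemma 4.* For (X1), apply Lemma 2(a) and (7) to the first state that comes within $n/3$ of an earlier one. Then (X2) follows from Lemma 2(b) and Markov's inequality, and (X3) is Lemma 2(d). As long as (X4) has not been violated, the next state is uniform given the past. So (X4) fails with probability at most $(2t_0)^2(K+1)^2n2^{-K}\le Q^{-80}$. ∎

Define $\Phi_t(D)\subseteq\Gamma(D)$ and $I_t\subseteq U$ by

$$F(x(t)\oplus D)=x(t+1)\oplus\Phi_t(D),\qquad I_t:=\{i\in U:\ x(t)\in E_i\}.$$

**Fact 2.** Condition on a trajectory $x(0),\dots,x(2t_0)$ that satisfies (X4). Then the entries of the $f_j$ at distance exactly one from the patterns $x(t)|_j$, $t\le 2t_0$, are distinct, and are independent fair bits. In particular, the events $i\in I_t$, for $i\in U$ and $t\le t_0$, are independent with probabilities $2^{-d_i}$.

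This holds because the conditioning fixes only entries at the patterns $x(t)|_j$ themselves.

**Proposition 1.** W.h.p. the following hold for all $t\le T$.

(a) If $|D|\le\rho$, then $F(x(t)\oplus D)$ is far from $x(v)$ for all $v\in[0,T]\setminus\{t+1\}$.

(b) If $D\subseteq U$ and $\ell_t<|D|\le\rho$, then $|\Phi_t(D)|\ge2|D|$.

(c) Let $t\le t_0$, and let $D_t,\dots,D_{2t_0}$ be subsets of $U$ of size at most $Q^6$ with $D_{s+1}=\Phi_s(D_s)$. Then $D_t\subseteq I_t$.

*Proof of Prop. 1.* Apply Lemma 3 to the family in (X1), with $g=n/K^{0.15}$. This gives (a) when $|\Gamma(D)|\ge g$. Otherwise the image is within $g$ of $x(t+1)$, and (a) follows from separation. If $|D|\ge\sigma$, then $|\Gamma(D)|\ge K\sigma/25\ge g$ by (G3), so Lemma 3 also gives (b) for these sets.

For the rest of (b), let $k:=|D|\in(\ell_t,\sigma]$. Condition on $x(0),\dots,x(t+1)$, with (X2) holding at time $t$. If $j\in\Gamma_1(D)$ is not stale for $x(t)$, then the entry of $f_j$ used by $x(t)\oplus D$ has not been fixed. By (G3), each possible value of $\Phi_t(D)$ therefore has probability at most

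$$2^{k-|\Gamma_1(D)|}\le(2Q^3)^k\prod_{i\in D}2^{-d_i}.$$

Since $|\Gamma(D)|\le6Kk$, at most $(9K)^{2k}$ of these values have size below $2k$. The sum of $\prod_{i\in D}2^{-d_i}$ over the $k$-subsets of $U$ is at most $\lambda^k/k!$. So (b) fails for given $t$ and $k$ with probability at most $(Q^4/k)^k\le Q^{-k}$. The sum over $t\le T$ and $k>Q^5$ is $o(1)$.

For (c), condition as in Fact 2, and put $W(D):=2^{-|\Gamma_1(D)|}$. For prescribed sets and $r<2t_0$,

$$\mathbb P\big(\Phi_s(D_s)=D_{s+1}\text{ for all }s\in[t,r]\big)\le\prod_{s=t}^rW(D_s). \tag{8}$$

All sets below are subsets of $U$ of size at most $Q^6$. Call two nodes adjacent if they share an out-neighbor. Then $W$ is multiplicative over the connected components of $D$, and $\Phi_t(D)$ is the disjoint union of the images of these components.

A node lies in at most $(6K^2)^{2(k-1)}$ connected sets of size $k$. By (G1) and (G3), the connected sets of size at least two have total weight at most

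$$\lambda Q^3\sum_{k\ge2}(36K^4Q^{-97})^{k-1}\le Q^{-90}.$$

This has two consequences. First, $\sum_DW(D)\le\exp(\lambda+Q^{-90})=O(1)$. Second, w.h.p. no connected set of size at least two is mapped to $\emptyset$ at a time $t\le t_0$. Thus $D_{t+1}=\emptyset$ implies $D_t\subseteq I_t$.

It remains to exclude $D_{t+1}\ne\emptyset$. The sizes cannot double $t_0-1$ times and stay below $Q^6$. So there is a first $r\in[t+1,2t_0-1]$ with $|D_{r+1}|<2|D_r|$, and $D_{t+1},\dots,D_r$ are nonempty. Given $D_r$, there are at most $(9K)^{2|D_r|}\le Q^{|D_r|}$ choices for $D_{r+1}$. Also $|\Gamma(D_{s-1})|\le Q^7$ and $W(D_s)\le Q^{-97|D_s|}$, so

$$\sum_{\emptyset\ne D_s\subseteq\Gamma(D_{s-1})}W(D_s)Q^{|D_s|}\le\sum_{k\ge1}Q^{-89k}\le Q^{-88}.$$

Summing (8) over $D_{r+1},D_r,\dots,D_t$ in this order, and then over $r$ and $t$, gives $O(t_0Q^{-88})=o(1)$. ∎

#### Competing trajectories

Call a state *near* if it is close to one of $x(0),\dots,x(T)$. An *approach* is a trajectory $z(0),\dots,z(r)$, with $1\le r\le T$, whose last state is near and whose other states are not. It is *simple* if $z(0),\dots,z(r-1)$ are pairwise far.

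**Proposition 2.** W.h.p. every approach is simple, and no approach starts at the image of a near state.

*Proof of Prop. 2.* Call a simple approach *bad* if $z(0)=F(y)$ for some $y$ close to a member of the family

$$\mathcal A:=\big(x(0),\dots,x(T),z(0),\dots,z(r-1)\big).$$

If an approach is not simple, then its longest simple terminal segment is bad. A simple approach that starts at the image of a near state is also bad. So it suffices to exclude bad approaches on the event (X1).

Fix $r$, let $z(0)$ be uniform, and consider the exploration consisting of $\mathcal A$ followed by $z(r)$. For a bad approach, the members of $\mathcal A$ are pairwise far. Discarding an event of probability $2^{-3n}$, we may assume that $\mathcal A$ is thin and that each member has at most $\nu$ stale nodes. There are two cases.

*Case 1.* Either $z(0)$ is within $n/3$ of $x(T+1)$, or some $z(s)$ with $s<r$ is within $n/3$ of an earlier member of $\mathcal A$. This has probability at most $(T+1)2^{-n/20}$, and it is decided before $z(r)$ is revealed. By (7), requiring $z(r)$ to be near contributes a further factor $2^{-n+o(n)}$.

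*Case 2.* Case 1 does not occur, so $\mathcal A$ is separated. Again $z(r)$ is near with probability at most $2^{-n+o(n)}$. Write $y=w\oplus D$ with $w\in\mathcal A$ and $|D|\le\rho$. The state $F(w)$ is one of $x(1),\dots,x(T+1),z(1),\dots,z(r)$, so its distance from $z(0)$ is at least $n/3-\rho$. Thus $F(y)=z(0)$ forces $|\Gamma(D)|\ge n/4$. Lemma 3 contributes a further factor $2^{-n/8}$.

In both cases the probability is at most $2^{-n-n/21}$. Summing over $r$ and the $2^n$ values of $z(0)$ proves the proposition. ∎

The next result shows that even one sensor detects a large difference that persists. Let $z(0)$ be an independent uniform state. For $t\in[t_0,T]$, let $\mathcal E_t$ be the event that:

- (X3) holds at $t$;
- $x$ and $z$ have equal outputs on $[0,t-1]$; and
- $z(s)$ is far from $x(s)$ for at least $t/2$ values of $s\in[0,t-1]$.

**Proposition 3.** $\mathbb P(\mathcal E_t)\le n2^{-t/Q}$.

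*Proof of Prop. 3.* Run the two trajectories simultaneously, revealing only the entries that they use. Let $a_j$ be the number of times $s\le t-1$ with $x_j(s)\ne z_j(s)$. Call $s\le t-2$ a *trial* for $j$ if $x(s)|_j\ne z(s)|_j$ and at least one of these patterns has not occurred earlier in either trajectory. Let $r_j$ be the number of trials.

Given the past, a trial produces a disagreement at node $j$ at time $s+1$ with probability $1/2$. Hence $\mathbb E[(4/3)^{r_j}2^{-a_j}]\le1$. By Markov's inequality, outside an event of probability $n2^{-t/Q}$,

$$r_j\le3(a_j+t/Q)\quad\text{for all }j. \tag{9}$$

Suppose that both (9) and $\mathcal E_t$ hold. Consider the times $s\le t-2$ with $x(s)|_j\ne z(s)|_j$. By (X3), at most $t/Q$ of them repeat an earlier pattern of $x$. Send each remaining $s$ to the first time $s'\le s$ at which the pattern $x(s)|_j$ occurs in either trajectory. If $s'<s$, then only $z$ has this pattern at time $s'$. So $s'$ is a trial in either case, and each trial is obtained at most twice. It follows that for every $i\in N_j$,

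$$a_i\le1+t/Q+2r_j\le6a_j+8t/Q.$$

A sensor has $a_j=0$. Iterating backward along the paths in (G6) gives $a_i\le2\cdot6^{\Delta}t/Q=n^{o(1)}t/Q$ for all $i$. But $\mathcal E_t$ implies $\sum_ia_i\ge\rho t/2$, which is a contradiction. ∎

*Proof of Thm. 1(b).* Let $\mathcal G$ be the event that the conclusions of Lemma 4 and Props. 1 and 2 hold, that no value of $z(0)$ satisfies $\mathcal E_T$, and that $2^{|I_t|}\le Q^8$ for all $t\le t_0$. The second condition fails with probability at most $2^nn2^{-nQ}$. The third holds w.h.p. by Fact 2 and Markov's inequality. Thus $\mathbb P(\mathcal G)\to1$.

**Claim 1.** Suppose that $\mathcal G$ holds and that $z(0)$ gives the same outputs as $x(0)$ on $[0,T]$. Write $z(s)=x(s)\oplus D_s$. Then there is a first time $t\le T$ at which $z(t)$ is near, and the states $x(0),\dots,x(t),z(0),\dots,z(t-1)$ are pairwise far. Moreover, $|D_t|\le\ell_t$, and $D_t\subseteq I_t$ if $t\le t_0$.

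To prove the claim, note that every $D_s$ lies in $U$. Since $\mathcal E_T$ fails, $z(s)$ is close to $x(s)$ for more than $T/2$ values of $s<T$. Let $t'$ be the last such value. Then $t$ exists and $t'-t\ge T/2-1$.

By Prop. 2, the trajectory cannot leave the set of near states and return, so $z(s)$ is near for all $s\in[t,t']$. By Prop. 1(a) and backward induction from $t'$, it is close to $x(s)$ throughout this interval.

If $|D_s|>\ell_s$ for some $s\in[t,t'-K]$, then Prop. 1(b) and the inequality $\ell_{s+1}\le2\ell_s$ show that the difference doubles $K$ times in a row. This is impossible, as $2^K>n$. Hence $|D_s|\le\ell_s$ on $[t,t+2t_0]$. If $t\le t_0$, then Prop. 1(c) gives $D_t\subseteq I_t$. Finally, the listed states are pairwise far by (X1) and Prop. 2. This proves Claim 1.

Let $L$ be the number of initial states with the same outputs as $x(0)$ on $[0,T]$, including $x(0)$ itself. On $\mathcal G$, write $L=\sum_tL_t$ according to the time in Claim 1. Then $L_0\le2^{|I_0|}$.

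For $t\ge1$, we bound the mean of $L_t$ by $2^n$ times a probability in the exploration

$$x(0),\dots,x(t),z(0),\dots,z(t),$$

with $z(0)$ uniform. Let $b:=b_{2t+1}$ be the number of stale nodes of $z(t-1)$, and let $\mathcal B$ be the event that $b_1,\dots,b_{2t+1}\le\nu$. By Claim 1 and Lemma 2(a), the complement of $\mathcal B$ contributes at most $2^{-2n}$ to the mean. On $\mathcal B$ we apply (6) to the last step.

*Case 1: $t>t_0$.* There are at most $(n+1)^{\ell_t}$ possible values of $z(t)$, and $\ell_t\le2t/Q^2$. The event $\mathcal E_t$ must hold, and it is determined by $\mathcal F_{2t+1}$. The Cauchy–Schwarz inequality, Lemma 2(b) and Prop. 3 give

$$\mathbb E[L_t;\mathcal G]\le2^{-2n}+(n+1)^{\ell_t}\,\mathbb E[2^b;\mathcal B\cap\mathcal E_t]\le2^{-2n}+2^{-t/(3Q)}.$$

The sum over $t\in(t_0,T]$ is $o(1)$.

*Case 2: $1\le t\le t_0$.* Let $\chi$ be either the constant $1$ or the indicator of $I_0=\emptyset$, and put $Z:=\chi\min(2^{|I_t|},Q^8)$. This variable is determined by $x(0)$ and the queries at $x(0),\dots,x(t)$. Let $\mathcal M$ be the event that the outputs agree on $[0,t-1]$. Since $D_t\subseteq I_t$,

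$$\mathbb E[\chi L_t;\mathcal G]\le2^{-2n}+\mathbb E[Z2^b;\mathcal B\cap\mathcal M].$$

By Lemma 2(c), one of $b_1,\dots,b_{2t+1}$ is nonzero with probability at most $Q^{-70}$. By Cauchy–Schwarz and Lemma 2(b), this event contributes $O(Q^{-27})$.

As long as no stale node appears, each of $z(0),\dots,z(t-1)$ is uniform given the past, and so has the required output with probability $2^{-m}$. Therefore

$$\mathbb E[\chi L_t;\mathcal G]\le2^{-mt}\,\mathbb E[Z]+O(Q^{-27}). \tag{10}$$

First let $\chi$ be the indicator of $I_0=\emptyset$. By Fact 2 and Lemma 4,

$$\mathbb E[Z]\le\prod_{i\in U}(1-2^{-d_i})(1+2^{-d_i})+Q^{-72}\le1+Q^{-72}.$$

On $\mathcal G\cap\{I_0=\emptyset\}$ we have $L_0=1$. Summing over $t\geq 1$ yields

$$\mathbb P(I_0=\emptyset,\ L>1)\le\sum_{t\ge1}2^{-mt}+o(1)=\frac1{2^m-1}+o(1).$$

Fact 2 and (G1) also give $\mathbb P(I_0=\emptyset)=e^{-\lambda}+o(1)$. Since $\mathbb E[\varphi_T(S)\mid G]=\mathbb P(L=1)$, the first inequality follows.

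Now let $\chi=1$. Then $\mathbb E[Z]\le e^\lambda+Q^{-72}$ and $\mathbb E[L_0;\mathcal G]\le e^\lambda$, so

$$\mathbb E[L;\mathcal G]\le\frac{e^\lambda}{1-2^{-m}}+o(1).$$

By Cauchy–Schwarz, $\mathbb E[\psi_T(S)\mid G]=\mathbb E[1/L]\ge\mathbb P(\mathcal G)^2/\mathbb E[L;\mathcal G]$. This is the second inequality. ∎

### B. Minimal Observability Problem

Theorem 1 reduces sensor placement to making the deficiency small. Fix any integer sequence $\omega=\omega(n)\le n$ that tends to infinity, however slowly.

**Algorithm 1** (sensor placement by out-degree).

*Input:* the dependency graph and $\delta\in(0,1)$. *Output:* a sensor set $S$.

1. Sort the nodes by increasing out-degree.
2. Let $S$ consist of the first $\omega$ nodes.
3. While $e^{-\lambda(S)}<1-\delta$, add the next node to $S$.
4. Return $S$.

**Theorem 2.** Assume (2), and fix $0\le\delta'<\delta<1$. W.h.p. the output of Algorithm 1 satisfies

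$$\varphi_T(S)\ge1-\delta-o(1)\qquad\text{and}\qquad|S|\le\max\{\omega,\ m^*(\delta')\}.$$

*Proof of Thm. 2.* The first inequality follows from Corollary 1. By Thm. 1(a), any set $S'$ with $\varphi(S')\ge1-\delta'$ has $e^{-\lambda(S')}\ge1-\delta$. Among sets of a given size, an initial segment of the sorted list has the smallest deficiency. So the algorithm stops no later than at size $\max\{\omega,|S'|\}$. ∎

Note that $m^*(\delta')$ allows sensors to be chosen with full knowledge of the truth tables, whereas the algorithm never reads them.

*Complexity Analysis of Algorithm 1.* The out-degrees are found in one pass over the $nK$ arcs, and are sorted by counting. Each update of $\lambda(S)$ is one subtraction. The total is $O(nK)$ arithmetic operations.

## IV. Phase Transitions in the Number of Sensors

For $1/\ln2<c<2$, define

$$h_c(a):=1-c+a-a\ln(2a/c).$$

This function decreases on $[c/2,c]$, from $1-c/2>0$ to $1-c\ln2<0$. Let $\alpha(c)$ be its root in this interval, and put $\beta(c):=\alpha(c)\ln2$. Since $h_c(a)$ decreases in $c$ for $a<c$, the exponent $\beta$ is decreasing. Its limits at $c=1/\ln2$ and $c=2$ are $1$ and $\ln2$, respectively.

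**Theorem 3.** Fix $\delta\in[0,1)$ and $\varepsilon\in(0,1)$, and let $1\le K=O(\log n)$.

(a) If $\delta=0$ or $K\le(1-\varepsilon)\log n$, then w.h.p.

$$m^*(\delta)\ge\big(1-K2^{-2^{K-1}}-o(1)\big)n.$$

In particular, in these cases $m^*(\delta)=n-o(n)$ when $K\to\infty$.

(b) If $\delta>0$ and $K/\ln n\to c\in(1/\ln2,2)$, then w.h.p. $m^*(\delta)=n^{\beta(c)+o(1)}$.

(c) If $\delta>0$ and $K\ge(2+\varepsilon)\ln n$, then $m^*(\delta)$ is bounded in probability. More precisely, fix $\theta\in(0,1)$, and let $S$ be any set of $m\ge1$ nodes chosen as a function of $G$. Then

$$\mathbb P\big(\varphi_{n^{1+\theta}}(S)<1-\delta\big)\le\frac1{\delta(2^m-1)}+o(1),\qquad\mathbb E\,\psi_{n^{1+\theta}}(S)\ge1-2^{-m}-o(1).$$

*Proof of Thm. 3.* (a) By passing to subsequences, we may assume that $K$ is constant or tends to infinity. The count of tree-like nodes and equations (4) and (5) do not use (2).

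If $K$ is constant, let $R$ be the set of tree-like nodes $i$ with $d_i\le\ln\ln n$ and $q_{ij}>0$ for all $j\in\Gamma(i)$. An arc has $q_{ij}=0$ with probability $2^{-2^{K-1}}$, and different truth tables are independent. By the law of large numbers, w.h.p. $|R|\ge(1-K2^{-2^{K-1}}-o(1))n$.

If $K\to\infty$, let $R$ be the set of tree-like nodes $i$ with $d_i\le(1+\varepsilon/2)K$ and $|q_{ij}-\frac12|\le2^{-K/3}$ for all $j\in\Gamma(i)$. By (4) and Markov's inequality, w.h.p. $|R|=n-o(n)$.

In both cases $\pi_i>0$ for $i\in R$. When $\delta=0$, Fact 1 therefore forces $R\subseteq S$.

When $K\le(1-\varepsilon)\log n$, equation (5) gives $\pi_i\ge n^{-1+\varepsilon/2}/2$ for $i\in R$. Suppose that $S$ omits at least $n^{1-\varepsilon/4}$ nodes of $R$. W.h.p. all degrees are $O(\log n)$, so we can choose $n^{1-\varepsilon/4-o(1)}$ of these nodes with disjoint sets $V_i$. The corresponding events $x\in E_i$ are independent. Thus $\varphi(S)\le\exp(-n^{\varepsilon/4-o(1)})<1-\delta$.

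(b) For fixed $a\in(c/2,c)$, let $S_a:=\{i:d_i\le a\ln n\}$. Each $d_i$ is binomial with parameters $n$ and $K/n$. The probabilities $\mathbb P(d_i=k)$ increase for $k\le a\ln n$, and the terms $2^{-k}\mathbb P(d_i=k)$ decrease geometrically for $k\ge a\ln n$. Stirling's formula gives

$$\mathbb E|S_a|=n^{h_c(a)+a\ln2+o(1)},\qquad\mathbb E\lambda(S_a)=n^{h_c(a)+o(1)}.$$

If $a>\alpha(c)$, then $\lambda(S_a)\to0$ in probability. Add $\log n$ nodes to $S_a$, so that its size tends to infinity. Corollary 1 and Markov's inequality show that w.h.p. $m^*(\delta)\le n^{a\ln2}$.

Now let $a<\alpha(c)$. The indicators of a uniform $K$-subset are negatively associated, and this property is preserved under independent unions [11]. So the events $i\in S_a$ are pairwise negatively correlated, and Chebyshev's inequality gives $|S_a|\ge\frac12\mathbb E|S_a|$ w.h.p. Any $S$ with $|S|\le n^{a\ln2}$ then omits at least half of $S_a$, so $\lambda(S)\ge n^{h_c(a)+o(1)}\to\infty$. By Thm. 1(a), $\varphi(S)=o(1)$. Letting $a\to\alpha(c)$ from both sides proves (b).

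(c) We have

$$\mathbb E\lambda(S)\le\mathbb E\lambda(\emptyset)=n\Big(1-\frac K{2n}\Big)^n\le ne^{-K/2}\to0.$$

Apply Thm. 1(b), together with Markov's inequality for $1-\varphi_T(S)$. ∎

For fixed $m$, the observation time in (c) is optimal up to a factor $O(n^\theta)$. Indeed, distinguishing a positive fraction of the states requires at least $n-O(1)$ output bits.

## V. Discussion

The need to measure most of the nodes, found in [1] for random conjunctive networks, persists in Kauffman networks as long as every state must be identified or the in-degree stays below $(1-\varepsilon)\log_2n$. For typical states it disappears at logarithmic in-degree. The critical arc densities are $(\log_2n)/n$ and $(2\ln n)/n$. Above the first, up to the error terms in Thm. 1, the only loss comes from single unmeasured bits that are erased in the first step. The nodes worth measuring are therefore those with the *fewest* out-neighbors.

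Several questions remain. We have not treated in-degrees much larger than $\log n$, and Thm. 3 does not describe the windows around the two critical values. The unbiased truth tables are essential for a sublinear number of sensors, because biased functions lose a linear amount of entropy in one step, as in [4]. It would be interesting to know when that entropy bound is attained.

Finally, our observer searches over all initial states. Inverting one step of (1) resembles inverting Goldreich's candidate one-way function [8]. It is therefore possible that, for $K\geq(2+\varepsilon)\ln n$, a few sensors determine the state although no efficient observer can find it.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $K\ge\log n$, Chernoff bounds give $\mathbb P(d_i<K/20)\le e^{-0.8K}=o(1/n)$ and $\mathbb P(d_i>6K)\le2^{-6K}$. This proves (G1).

For (G2), let $|A|=a\ge1$, $|B|=b\ge1$ and $r:=\lceil(1+\eta)a+\eta Kb\rceil$. Any $r$ prescribed arcs are all present with probability at most $(K/n)^r$. So there are at least $r$ arcs in a given direction with probability at most $\binom{ab}r(K/n)^r\le y^r$, where $y:=ea/(\eta n)=o(1)$. Multiplying by the number of choices of $A$ and $B$ gives at most

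$$(e^2y^\eta/\eta)^a\,(ny^{\eta K})^b.$$

Both bases tend to zero uniformly, so the sum over $a,b\ge1$ is $o(1)$.

The first part of (G3) follows by applying (G2) to the $K|A|$ arcs from the small set $N(A)$ to $A$. For the second part, let $A'$ be the set of nodes with at least two in-neighbors in $A$, and let $r$ be the number of arcs from $A$ to $A'$. Then $|A'|\le6K\sigma\le n/\ln K$ and $|A'|\le r/2$. So (G2) gives $r\le(1+\eta)r/2+\eta K|A|$, and hence $r\le3\eta K|A|$. Now use $|\Gamma_1(A)|=\sum_{i\in A}d_i-r$. Property (G4) follows directly from (G2).

For (G5), a node has fewer than two in-neighbors in a given $D$ with probability at most $K(1-K^{-0.2})^{K-1}\le\exp(-K^{0.8}/2)$, independently of the other nodes. So (G5) fails with probability at most $4^n\exp(-nK^{0.1}/2)=o(1)$.

For (G6), the iterated out-neighborhoods of any node reach size $K\sigma/25\ge\rho$ within $O(\log n/\log K)$ steps, by (G3). By (G5), the next one misses at most $n/K^{0.7}$ nodes. In the same way, the iterated in-neighborhoods of any node reach size $K\sigma/2>n/K^{0.7}$. The two sets intersect. ∎

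*Proof of Lemma 2.* Put $B_0:=\emptyset$, and let $\mathcal F_0$ be trivial. Let $P_u$ be the set of nodes with at least $4\eta K$ in-neighbors in $B_{u-1}$. This set is determined by $\mathcal F_{u-1}$. Put $B_u':=B_u\setminus P_u$.

Let $|A|\le\sigma$ and $A\cap P_u=\emptyset$. By (G3), prescribing $w_u|_j$ for all $j\in A$ prescribes at least $(1-6\eta)K|A|$ coordinates outside $B_{u-1}$. This has conditional probability at most $(Q^62^{-K})^{|A|}$. A ball of radius one contains $K+1\le Q$ patterns. Using (3), we obtain for every state $z$ and every set $A$ with $|A|\le\sigma$,

$$\mathbb P\big(A\cap P_u=\emptyset\text{ and }w_u\text{ covers all of }A\text{ for }z\mid\mathcal F_{u-1}\big)\le(Q^{-90}/n)^{|A|}, \tag{11}$$

$$\mathbb P(A\subseteq B_u'\mid\mathcal F_{u-1})\le(uQ^{-90}/n)^{|A|}\le Q^{-80|A|}. \tag{12}$$

*Part (a).* Let $h_u(z)$ be the number of nodes outside $P_u$ that $w_u$ covers for $z$, and let $\bar h_u(z):=\min(h_u(z),\sigma)$. By (11), $\mathbb P(\bar h_u(z)\ge k\mid\mathcal F_{u-1})\le Q^{-90k}$. Hence

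$$\mathbb E\,Q^{\sum_u\bar h_u(z)}\le(1+Q^{-88})^{3T}\le2^n.$$

By Markov's inequality and a union bound over $z$, with probability at least $1-2^{-4n}$,

$$\sum_u\bar h_u(z)\le\frac{6n}{\eta K}\quad\text{for all }z. \tag{13}$$

Next let $p_u$ be the number of nodes with at least $2\eta K$ in-neighbors in $B_u'$, and let $\bar p_u:=\min(p_u,\sigma/K)$. If $A$ consists of $k\le\sigma/K$ such nodes, then (G2) gives

$$\eta Kk/2\le|B_u'\cap N(A)|\le\sigma.$$

There are at most $n^k2^{Kk}\le4^{Kk}$ choices for $A$ and a subset of $N(A)$. So (12) yields

$$\mathbb P(\bar p_u\ge k\mid\mathcal F_{u-1})\le4^{Kk}Q^{-40\eta Kk}\le Q^{-2\eta Kk}. \tag{14}$$

The number $Q^{\eta K}=2^{\eta^2K^2}$ exceeds every fixed power of $n$. Thus $\mathbb E\,Q^{\eta K\sum_u\bar p_u}\le2$, and with probability at least $1-2^{1-5n}$,

$$\sum_u\bar p_u\le\frac{5n}{\eta^2K^2}. \tag{15}$$

Assume (13) and (15). We prove (a) by induction on $u$. Let $w_1,\dots,w_u$ be pairwise far. By induction $w_1,\dots,w_{u-1}$ is thin, so $b_v\le\nu$ for all $v\le u$. By (G4), $p_v\le2\nu/(\eta K)$, and therefore $p_v=O(K^{0.6}\bar p_v)$.

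A node of $P_{v+1}$ has at least $2\eta K$ in-neighbors in $B_v'$ or at least $2\eta K$ in-neighbors in $B_v\cap P_v$. Using (G4) again, $|P_{v+1}|\le p_v+|P_v|/2$. Since $P_1=\emptyset$, equation (15) gives

$$\sum_{v\le u}|P_v|\le2\sum_{v<u}p_v=O(n/K^{1.4}).$$

If $w_v$ is far from $z$, then $h_v(z)\le n/K^{0.7}$ by (G5), so $h_v(z)\le K^{0.4}\bar h_v(z)$. By (13), the members that are far from $z$ cover at most

$$O(n/K^{1.4})+K^{0.4}\cdot\frac{6n}{\eta K}=O(n/K^{0.6})\le\nu$$

nodes for $z$. This completes the induction.

*Part (b).* Put $\mu:=uQ^{-90}$. By (12), $\mathbb P(|B_u'|\ge k\mid\mathcal F_{u-1})\le\mu^k/k!$ for $k\le\sigma$. Also $\mu^\sigma/\sigma!\le Q^{-\sigma}\le4^{-\nu}$, because $\nu=o(K\sigma)$. Hence

$$\mathbb E\big[4^{|B_u'|};\,|B_u'|\le\nu\mid\mathcal F_{u-1}\big]\le e^{4\mu}+1\le2e^{4\mu}.$$

If $b_{u-1}\le\nu$, then (G4) gives $b_u\le|B_u'|+b_{u-1}/2$. Let $M_u$ be the expectation in (b). By Cauchy–Schwarz, $M_u\le2e^{4\mu}\sqrt{M_{u-1}}$. The bound follows by induction from $M_0=1$.

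*Part (c).* If $B_v$ is the first nonempty stale set, then $P_v=\emptyset$ and $B_v=B_v'$. Sum (12) over single nodes and over $v\le u$.

*Part (d).* By (14), w.h.p. $p_u=0$ for all $u$. Then induction gives $P_u=\emptyset$ and $B_u=B_u'$ for all $u$. Let $k:=\lceil u/Q\rceil$, which is at least $Q^6$ when $u\ge t_0$. By (12), a given node lies in at least $k$ of the sets $B_1',\dots,B_u'$ with probability at most $\binom ukQ^{-80k}\le Q^{-k}$. A union bound over the nodes and over $u$ completes the proof. ∎
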